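\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\W}{\mathsf W}
\newcommand{\sfP}{\mathsf P}
\newcommand{\sfG}{\mathsf G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\allowdisplaybreaks

\title{Marginal Inequalities on Large Graphical Models\\ without Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
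\maketitle

\begin{abstract}
Cui, Liu and Tong proved that the marginals of a strongly log-concave graphical model are stable under blockwise errors in the score, uniformly in the dimension. They left the relaxation of log-concavity open.
We show that one log-Sobolev inequality for the joint distribution suffices, with no hypothesis on its conditional distributions.
If the log-Sobolev constant is $\alpha$ and the Hessian is bounded by $\kappa\alpha$, then the relative entropy of every marginal is at most $1/\alpha$ times the sum of the mean squared score errors of the blocks, a block at distance $r$ being discounted by $\ee^{-r/(10\kappa)}$.
This holds on every graph, and the log-Sobolev inequality is necessary for it.
The decay length $\kappa$ has the optimal order, and so does the resulting constant $\kappa^\nu/\alpha$ on graphs with growth exponent $\nu\ge2$.
Under the same hypothesis we bound the total variation and $1$-Wasserstein errors of marginals by $L^1$ score errors, as in the original inequality, although the Stein factor on which its proof rests can now be infinite.
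\end{abstract}

\bigskip
\noindent\textbf{Keywords:} Log-Sobolev inequality, marginal distributions, graphical models, coupling

\bigskip
\noindent\textbf{Mathematics Subject Classification:} 60E15, 60J60, 62H22

\section{Introduction}

An approximation of a large spatial model usually makes a small error at every site. The joint distributions then drift apart as the model grows, and one can only hope that marginals on a few sites stay accurate. These marginals are hard to compute, while the score, the gradient of the log-density, is often explicit. It is therefore useful to bound the error of each marginal by the errors of the individual components of the score.

Cui, Liu and Tong \cite{CLT} obtained such a bound for strongly log-concave graphical models. This paper extends it to all graphical models that have a bounded Hessian and satisfy a log-Sobolev inequality. It also strengthens the distance in which the error is measured, and determines how far an error can spread along the graph.

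\subsection{Marginal inequalities via Stein's method}

Split $x\in\R^d$ into blocks $x_j\in\R^{d_j}$, indexed by the vertices $j\in[K]$ of a graph $\sfG$ with path distance $\dist$. For $A\subseteq[K]$, the symbols $x_A$, $\nabla_A$ and $\pi_A$ denote the corresponding subvector, partial gradient and marginal. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the $L^1$ distance between densities. A density $\pi\propto\ee^{-V}$ has \emph{dependency graph} $\sfG$ if $\nabla^2_{jk}V=0$ whenever $\dist(j,k)>1$. As in \cite{CLT}, for positive integers $S,\nu$, the graph is \emph{$(S,\nu)$-local} if each ball of radius $q$ has at most $1+Sq^\nu$ vertices.

Let $\mu$ be a second probability density, positive and $C^1$, with no graphical structure assumed. Its score errors are
\begin{equation}
 \eps_j:=\E_\mu|\nabla_j\log\mu-\nabla_j\log\pi|,\qquad
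 I_j:=\E_\mu|\nabla_j\log\mu-\nabla_j\log\pi|^2 .
\end{equation}
Whenever these quantities appear in a bound, they are assumed finite for all $j$.

In \cite{CLT}, $\pi$ is called \emph{$\delta$-localized} if, for each $i$ and each $1$-Lipschitz $\phi$, the solution of
\begin{equation}\label{eq:stein}
 \Delta u-\nabla V\cdot\nabla u=\phi(x_i)-\E_\pi\phi(x_i)
\end{equation}
satisfies $\sum_j\|\nabla_ju\|_{L^\infty}\le\delta$. The main theorem of that paper, \cite[Theorem 4]{CLT}, says that in this case
\begin{equation}\label{eq:CLT}
 \max_i\W_1(\mu_i,\pi_i)\le\delta\max_j\eps_j .
\end{equation}
By \cite[Theorem 1]{CLT}, one may take $\delta=S\nu!\,(M/m)^\nu/m$ when $\sfG$ is $(S,\nu)$-local and $mI\preceq\nabla^2V\preceq MI$. The other sufficient condition given there, diagonal dominance, also forces strong log-concavity. Weakening this hypothesis is proposed as a problem in \cite[Section 6]{CLT}.

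\subsection{Roadmap: localizing the log-Sobolev inequality}

We work under the following hypothesis.

\begin{asm}\label{asm}
The density $\pi\propto\ee^{-V}$ has dependency graph $\sfG$, with $V\in C^2(\R^d)$ and $\|\nabla^2V\|\le M$. For some $\alpha\in(0,M]$ it satisfies the log-Sobolev inequality
\begin{equation}\label{eq:LSI}
 \KL(\mu\|\pi)\le\frac1{2\alpha}\sum_{j}I_j\qquad\text{for all }\mu .
\end{equation}
We put $\kappa:=M/\alpha$.
\end{asm}

Our first result, Theorem \ref{thm:KL}, is that \eqref{eq:LSI} implies its own marginal version:
\begin{equation}\label{eq:intro}
 \KL(\mu_A\|\pi_A)\le\frac1\alpha\sum_j\ee^{-\dist(j,A)/(10\kappa)}I_j .
\end{equation}
The second, Theorem \ref{thm:L1}, treats $L^1$ score errors. On $(S,\nu)$-local graphs it gives \eqref{eq:CLT} under Assumption \ref{asm} alone, with a constant that is polynomial in $\kappa$, $S$ and the block size and independent of $K$. It gives a similar bound in total variation. The third, Theorem \ref{thm:sharp}, shows that the dependence of \eqref{eq:intro} on $\kappa$ is optimal.

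These results cannot be reached by verifying $\delta$-locality. Section \ref{sec:ex} exhibits a density that satisfies Assumption \ref{asm} and is not $\delta$-localized for any finite $\delta$. The upper bounds are stated in Section \ref{sec:main} and the lower bounds in Section \ref{sec:sharp}. The appendices contain the proofs.

\subsection{Related work on locality}

Chen, Cheng, Niles-Weed and Weare \cite{CCNW,CCNW2} showed that the marginal bias of unadjusted samplers is nearly dimension-free for strongly log-concave targets with sparse interactions. The work closest to ours beyond log-concavity is that of Lacker and Zhou \cite{LZ}. They control marginal relative entropies for the Langevin diffusion and its discretization by a hierarchy of inequalities indexed by subsets. In addition to Assumption \ref{asm}, they require a Talagrand inequality for the conditional law of the neighbors of each set given the set, uniformly in the conditioning value. Their estimates involve a length of order $\kappa^2$, multiplied by the constant of that inequality. The bound \eqref{eq:intro} needs no conditional inequality and has length $\kappa$. We do not study discretization bias.

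In statistical mechanics, the combination of a log-Sobolev inequality with finite speed of propagation was developed by Stroock and Zegarlinski \cite{SZ} for compact spins, and by Zegarlinski \cite{Zeg} for unbounded spins. Zitt \cite{Zitt}, following Royer, derives uniqueness of the Gibbs measure from functional inequalities for one boundary condition. We use the same principle. What has to be added is an estimate that is linear in the score errors, for an arbitrary $\mu$ about which no moment bound is known.

Several of our tools are also borrowed. The entropy estimate for a perturbed drift is of the kind used by Vempala and Wibisono \cite{VW}. Making two diffusions agree at the price of a Girsanov cost is the method of Arnaudon, Thalmaier and Wang \cite{ATW}; see also Altschuler and Chewi \cite{AC}. Passing from $L^2$ to $L^1$ inequalities by semigroup smoothing follows Ledoux \cite{Led}. Our lower bounds adapt the chain constructions of nonconvex optimization \cite{CDHS,YFL}, and turn them into measures by a theorem of Chewi and Stromme \cite{CS}.

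\section{Examples of log-Sobolev graphical models}\label{sec:ex}

\subsection{Models that are not log-concave}

\begin{exmp}[Chain of multi-well spins]
Let $V(x)=\sum_j\big(\frac12x_j^2+U(x_j)\big)+\frac\beta2\sum_j(x_j-x_{j+1})^2$, where $U\in C^2(\R)$, both $U$ and $U''$ are bounded, and $0\le2\beta<\ee^{-\operatorname{osc}U}$. The Holley--Stroock lemma and the criterion of Otto and Reznikoff \cite{OR} give Assumption \ref{asm} with $\alpha=\ee^{-\operatorname{osc}U}-2\beta$ and $M=1+\|U''\|_{L^\infty}+4\beta$, for every length of the chain. The one-site potential may have any number of wells.
\end{exmp}

Assumption \ref{asm} does not itself require weak interactions or well-behaved conditionals. It covers densities that satisfy neither the hypothesis of \cite[Theorem 4]{CLT} nor that of \cite{LZ}.

\begin{prop}\label{prop:notlocal}
There is a smooth density on $\R^2$ that satisfies Assumption \ref{asm} and has the following properties.
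\begin{enumerate}
\item[(a)] For $\phi(x_1)=x_1$, equation \eqref{eq:stein} has no weak solution with bounded gradient.
\item[(b)] The conditional variance of $x_1$ given $x_2$ is unbounded. In particular, the conditional laws satisfy no uniform Talagrand inequality.
\end{enumerate}
\end{prop}

\noindent See Appendix \ref{app:props} for the proof.

\subsection{Strongly log-concave models}

If $mI\preceq\nabla^2V\preceq MI$, then Assumption \ref{asm} holds with $\alpha=m$, by the Bakry--\'Emery criterion. For comparison with our lower bounds, we record that errors then spread only over a distance $\sqrt\kappa$. This halves the exponent of $\kappa$ in \cite[Theorem 1]{CLT}.

\begin{prop}\label{prop:convex}
Let $\pi$ have dependency graph $\sfG$, let $mI\preceq\nabla^2V\preceq MI$ with $m>0$, and put $\kappa=M/m$. The solution of \eqref{eq:stein} satisfies $\|\nabla_ju\|_{L^\infty}\le\frac2m\ee^{-\dist(i,j)/\sqrt\kappa}$. If $\sfG$ is $(S,\nu)$-local, then \eqref{eq:CLT} holds with $\delta=2(1+S\nu!\,\kappa^{\nu/2})/m$.
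\end{prop}

The proof, in Appendix \ref{app:props}, is the conjugation argument of Combes and Thomas \cite{CT}. For a constant Hessian, the length $\sqrt\kappa$ is the classical one of \cite{DMS}.

\section{Error analysis for log-Sobolev graphical models}\label{sec:main}

We begin with squared score errors. Neither the graph nor the block sizes are restricted.

\begin{thm}\label{thm:KL}
Under Assumption \ref{asm}, for every $\mu$ and every nonempty $A\subseteq[K]$,
\begin{equation}\label{eq:KL}
 \frac\alpha2\W_2^2(\mu_A,\pi_A)\le\KL(\mu_A\|\pi_A)\le\frac1\alpha\sum_{j\in[K]}\ee^{-\dist(j,A)/(10\kappa)}\,I_j .
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:KL}. We view the stationary Langevin diffusion of $\mu$ as the diffusion of $\pi$ driven by the control $\nabla\log(\mu/\pi)$. The control at $j$ is switched off at time $T-\dist(j,A)/(10M)$, which is too late for $A$ to feel much of the change by time $T$. A small additional control on $A$ removes the remaining effect exactly. Meanwhile the log-Sobolev inequality dissipates the entropy injected at $j$, at rate $\alpha$. This produces the weights in \eqref{eq:KL}.

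\begin{rem}
For $A=[K]$, \eqref{eq:KL} is \eqref{eq:LSI} up to a factor $2$. Thus, for graphical models with bounded Hessian, the marginal inequality is equivalent to the log-Sobolev inequality. A Poincar\'e inequality would not suffice even for \eqref{eq:CLT}: the translates of $\pi\propto\exp(-\sqrt{1+x^2})$ have score error at most $2$, yet they are arbitrarily far from $\pi$ in $\W_1$.
\end{rem}

Since $\eps_j$ can be much smaller than $I_j^{1/2}$, Theorem \ref{thm:KL} does not contain \eqref{eq:CLT}. The next theorem covers $L^1$ errors.

\begin{thm}\label{thm:L1}
There is a universal constant $C_0$ with the following property. Let Assumption \ref{asm} hold, let $A\subseteq[K]$ be nonempty, and let $\ell\ge C_0\kappa$. Put
\begin{equation}
 N:=\sum_jd_j\,\ee^{-\dist(j,A)/\ell},\qquad
 \Gamma:=\ell\,(2\kappa N)^{C_0\kappa/\ell},\qquad
 \cE:=\sum_j\ee^{-\dist(j,A)/\ell}\,\eps_j .
\end{equation}
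Then, for every $\mu$,
\begin{equation}\label{eq:L1}
 \|\mu_A-\pi_A\|_1\le\frac{C_0\Gamma}{\sqrt M}\,\cE,\qquad
 \W_1(\mu_A,\pi_A)\le\frac{C_0\kappa\sqrt N\,\Gamma}{\alpha}\,\cE .
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:L1}. The difficulty, visible in Proposition \ref{prop:notlocal}, is that the diffusion takes arbitrarily long to forget a large initial configuration. For this reason the semigroup only bounds the total variation on a ball by the score errors plus a small multiple of a \emph{weighted} total variation on larger balls. To remove the weight, we deduce from Theorem \ref{thm:KL} that a large configuration has a large force $\nabla V$ somewhere nearby, and we integrate by parts along that force.

Polynomial growth makes both theorems uniform in $K$.

\begin{cor}\label{cor}
Let Assumption \ref{asm} hold on an $(S,\nu)$-local graph. Put $D=\max_jd_j$ and $\lambda=\log(3\kappa SD|A|)$. With $C_\nu$ depending only on $\nu$,
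\begin{align}
 \KL(\mu_A\|\pi_A)&\le\frac{|A|\,\big(1+S\nu!\,(10\kappa)^\nu\big)}{\alpha}\,\max_jI_j,\label{eq:maxKL}\\
 \|\mu_A-\pi_A\|_1&\le\frac{C_\nu\,S|A|\,(\kappa\lambda)^{\nu+1}}{\sqrt M}\,\max_j\eps_j,\\
 \W_1(\mu_A,\pi_A)&\le\frac{C_\nu\sqrt D\,(S|A|)^{3/2}(\kappa\lambda)^{3\nu/2+2}}{\alpha}\,\max_j\eps_j.\label{eq:maxW1}
\end{align}
\end{cor}

\begin{proof}
For every $\ell>0$,
\begin{equation}\label{eq:count}
 \sum_j\ee^{-\dist(j,A)/\ell}=\int_0^\infty\ee^{-s}\,\#\{j:\dist(j,A)\le\ell s\}\dd s\le|A|\,(1+S\nu!\,\ell^\nu).
\end{equation}
The choice $\ell=10\kappa$ gives \eqref{eq:maxKL}. In Theorem \ref{thm:L1} take $\ell=C_0\kappa\lambda$. Then $N\le C_\nu DS|A|(\kappa\lambda)^\nu$, so $\log(2\kappa N)\le C_\nu\lambda$ and $\Gamma\le C_\nu\kappa\lambda$. Finally, bound $\cE$ by \eqref{eq:count}.
\end{proof}

\begin{rem}
For $|A|=1$, \eqref{eq:maxW1} is \eqref{eq:CLT} without log-concavity. Its constant is larger than the log-concave one and involves the block size; we do not claim that it is optimal. For $L^2$ errors there is no such loss. By \eqref{eq:KL} and \eqref{eq:maxKL},
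\[
 \W_2(\mu_A,\pi_A)\le C_\nu\sqrt{S|A|}\;\kappa^{\nu/2}\,\alpha^{-1}\max_jI_j^{1/2},
\]
whereas \cite[Theorem 5]{CLT} bounds $\W_1$ with the factor $S|A|\nu!\,\kappa^\nu/m$. Both applications in \cite{CLT} pass through $L^2$ errors. In particular, if $\mu$ is the data distribution and $\pi$ the fitted model, then $\max_jI_j$ is the quantity that localized score matching seeks to minimize.
\end{rem}

\section{Sharpness of the error bounds}\label{sec:sharp}

Proposition \ref{prop:convex} might suggest that the length $\kappa$ in Theorems \ref{thm:KL} and \ref{thm:L1} can be reduced to $\sqrt\kappa$. Without convexity it cannot.

\begin{thm}\label{thm:sharp}
There are universal constants $\kappa_0,C$ such that the following holds, with scalar blocks, for all $M,\alpha>0$ with $\kappa=M/\alpha\ge\kappa_0$.
\begin{enumerate}
\item[(a)] Let $\sfG$ be the path on $\{0,\dots,R\}$, and let $w_0,\dots,w_R\ge0$. Suppose that one of the inequalities
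\[
 \KL(\mu_0\|\pi_0)\le\frac1M\sum_jw_jI_j,\qquad \W_1(\mu_0,\pi_0)\le\frac1M\sum_jw_j\eps_j
\]
holds for all $\mu$ and all $\pi$ satisfying Assumption \ref{asm}. Then $w_R\ge\frac14\ee^{-CR/\kappa}$.
\item[(b)] For each integer $\nu\ge2$ there are $S_\nu$ and $c_\nu>0$, depending only on $\nu$, with the following property. Some $\pi$ satisfying Assumption \ref{asm} on an $(S_\nu,\nu)$-local graph, some Gaussian $\mu$ and some vertex $o$ satisfy
\[
 \KL(\mu_o\|\pi_o)\ge c_\nu\,\frac{\kappa^\nu}{\alpha}\,\max_jI_j>0 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:sharp}. Part (b) matches \eqref{eq:maxKL}. The examples are built on trees in which a spin can rest at an excited value only while all its children are excited. A force on the leaves then keeps the whole tree excited. The gap between $\kappa$ and $\sqrt\kappa$ is a spatial counterpart of the gap, proved by Yue, Fang and Lin \cite{YFL}, between minimizing Polyak--\L ojasiewicz functions and minimizing strongly convex ones.

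\section{Conclusion}

For graphical models with bounded Hessian, a log-Sobolev inequality for the joint distribution controls every marginal through the nearby score errors. This holds for both $L^2$ and $L^1$ errors, and it holds even when the marginal Stein equation has no Lipschitz solution. In relative entropy, the hypothesis is necessary and the dependence on $\kappa$ is optimal.

Two questions about Theorem \ref{thm:L1} remain open: what the best power of $\kappa$ is, and whether the dependence on the block size can be removed.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:KL}}\label{app:KL}

\subsection{Conventions and standard facts}

This subsection applies to both Theorem \ref{thm:KL} and Theorem \ref{thm:L1}. Both are invariant under translations and dilations, so we assume that
\[
 M=1,\qquad\alpha=1/\kappa\le1,\qquad\E_\pi x=0 .
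\]
Put $f=\mu/\pi$, so that $I_j=4\int|\nabla_j\sqrt f|^2\dd\pi$ and $\eps_j=\int|\nabla_jf|\dd\pi$.

We may assume that $f$ is smooth, positive, and constant outside a compact set. Indeed, cutoff and mollification give nonnegative $h_n\in C_c^\infty$ converging to $\sqrt f$ in $W^{1,2}(\pi)$ for Theorem \ref{thm:KL}, or to $f$ in $W^{1,1}(\pi)$ for Theorem \ref{thm:L1}. Replace $f$ by the normalization of $(h_n+1/n)^2$ or of $h_n+1/n$, respectively. The relevant score errors converge, the measures converge in total variation, and the left-hand sides are lower semicontinuous.

Let $r_j=\dist(j,A)$ and $B_r=\{j:r_j\le r\}$ for integers $r\ge0$. Then $B_0=A$ and $\dist(j,B_r)=(r_j-r)_+$. The map $\nabla_{B_r}V$ is $1$-Lipschitz and depends only on $x_{B_{r+1}}$. Hence
\begin{equation}\label{eq:lip}
 |\nabla_{B_r}V(x)-\nabla_{B_r}V(y)|\le|(x-y)_{B_{r+1}}| .
\end{equation}
The seminorm $|z|_*:=\max_{r\ge0}\ee^{-r}|z_{B_r}|$ does not increase when blocks of $z$ are set to zero. By \eqref{eq:lip},
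\begin{equation}\label{eq:lipstar}
 |\nabla V(x)-\nabla V(y)|_*\le\ee\,|x-y|_* .
\end{equation}

Let $\sfP_t$ be the semigroup generated by $\mathsf L=\Delta-\nabla V\cdot\nabla$. We use the following consequences of \eqref{eq:LSI}; see \cite{BGL,OV}.
\begin{itemize}
\item The Poincar\'e inequality holds. In particular, each scalar coordinate has variance at most $\kappa$.
\item Every marginal of $\pi$ inherits \eqref{eq:LSI}, and hence Talagrand's inequality $\frac\alpha2\W_2^2\le\KL$. This is the first inequality in \eqref{eq:KL}.
\item $\KL(\rho\sfP_t\|\pi)\le\ee^{-2\alpha t}\KL(\rho\|\pi)$ for every probability measure $\rho$.
\item $\|\sfP_tF\|_{L^q(\pi)}\le\|F\|_{L^2(\pi)}$ for $q=1+\ee^{2\alpha t}$ (hypercontractivity).
\end{itemize}

We say that a process $Y$ on $[0,T]$ has \emph{control} $u$ if $u$ is bounded and progressively measurable and
\[
 \mathrm dY_t=(-\nabla V(Y_t)+u_t)\dd t+\sqrt2\dd W_t .
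\]
If $Y_0=y$ is deterministic, then Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
 \KL(\Law(Y_t)\|\delta_y\sfP_t)\le\frac14\int_0^t\E|u_s|^2\dd s .
\end{equation}

\subsection{Auxiliary entropy estimate}

\begin{lem}\label{lem:entropy}
Let $Y$ have control $u$, and put $H_t=\KL(\Law(Y_t)\|\pi)$. Then
\[
 H_T\le\ee^{-\alpha T}H_0+\frac12\int_0^T\ee^{-\alpha(T-t)}\,\E|u_t|^2\dd t .
\]
\end{lem}

\begin{proof}
We argue by duality, so that no regularity of $\Law(Y_t)$ is needed. Fix $0\le t<t+h\le T$ and $\phi\in C_c^\infty(\R^d)$. The bounded function $\psi_s=\log\sfP_{t+h-s}\ee^{\phi/2}$ solves $\partial_s\psi+\mathsf L\psi=-|\nabla\psi|^2$ for $s<t+h$. By It\^o's formula, the drift of $\psi_s(Y_s)$ is $u_s\cdot\nabla\psi_s-|\nabla\psi_s|^2\le|u_s|^2/4$. After localization this gives
\[
 \tfrac12\E\phi(Y_{t+h})\le\E\psi_t(Y_t)+\frac14\int_t^{t+h}\E|u_s|^2\dd s .
\]
Let $q=1+\ee^{2\alpha h}\ge2\ee^{\alpha h}$. The variational formula for entropy and hypercontractivity give
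\[
 \E\psi_t(Y_t)\le\frac{H_t}q+\log\|\sfP_h\ee^{\phi/2}\|_{L^q(\pi)}\le\frac{H_t}q+\frac12\log\int\ee^\phi\dd\pi .
\]
Combining the two bounds and taking the supremum over $\phi$, we obtain
\[
 H_{t+h}\le\ee^{-\alpha h}H_t+\frac12\int_t^{t+h}\E|u_s|^2\dd s .
\]
Iterate with $h=T/n$ and let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:KL}}

\begin{proof}
Let $b=\nabla\log f$, which is smooth and compactly supported. Let
\[
 \mathrm dX_t=(-\nabla V(X_t)+b(X_t))\dd t+\sqrt2\dd W_t,\qquad X_0\sim\mu .
\]
This is the Langevin diffusion of $\mu$, so $X_t\sim\mu$ for all $t$. Fix $T>0$ and split $b(X_t)=b_t^{\rm in}+b_t^{\rm out}$, where $b^{\rm in}_t$ keeps exactly the blocks with $r_j\le10(T-t)$. The blocks in $A$ are always kept.

Define an adapted process $z$ by $z_0=0$, $z_{t,A}\equiv0$ and
\[
 \dot z_{t,j}=\nabla_jV(X_t-z_t)-\nabla_jV(X_t)+b^{\rm out}_{t,j},\qquad j\notin A .
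\]
It is bounded on $[0,T]$, by Gr\"onwall's lemma. The process $Y=X-z$ satisfies $Y_0\sim\mu$ and $Y_{T,A}=X_{T,A}\sim\mu_A$. It has control $u_t=b_t^{\rm in}+c_t$, where $c_t$ vanishes outside $A$ and
\[
 c_{t,A}=\nabla_AV(Y_t)-\nabla_AV(X_t).
\]
By data processing and Lemma \ref{lem:entropy},
\begin{equation}\label{eq:cost}
 \KL(\mu_A\|\pi_A)\le\ee^{-\alpha T}\KL(\mu\|\pi)+\frac12\int_0^T\ee^{-\alpha(T-t)}\,\E|b_t^{\rm in}+c_t|^2\dd t .
\end{equation}

Put $\cI=\sum_j\ee^{-\alpha r_j/10}I_j$. Since $X_t\sim\mu$,
\begin{equation}\label{eq:costin}
 \int_0^T\ee^{-\alpha(T-t)}\,\E|b_t^{\rm in}|^2\dd t\le\sum_jI_j\int_{r_j/10}^\infty\ee^{-\alpha\tau}\dd\tau=\frac\cI\alpha .
\end{equation}
To estimate $c_t$, note first that
\[
 \E|b_s^{\rm out}|_*^2\le\sum_{j:\,r_j>10(T-s)}\ee^{-2r_j}I_j\le\ee^{-10(T-s)}\,\cI .
\]
By \eqref{eq:lipstar} and Gr\"onwall's lemma,
\[
 |c_t|\le\ee\,|z_t|_*\le\ee\int_0^t\exp\big(\ee\,(t-s)\big)\,|b_s^{\rm out}|_*\dd s .
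\]
Minkowski's inequality now gives
\[
 (\E|c_t|^2)^{1/2}\le\frac{\ee}{5-\ee}\,\ee^{-5(T-t)}\sqrt{\cI}\le1.2\,\ee^{-5(T-t)}\sqrt{\cI}.
\]
Thus $\int_0^T\E|c_t|^2\dd t\le0.144\,\cI\le(0.4)^2\,\cI/\alpha$. By \eqref{eq:costin} and the triangle inequality in $L^2$, the integral in \eqref{eq:cost} is at most $(1.4)^2\,\cI/\alpha\le2\cI/\alpha$. Since $f$ is bounded, $\KL(\mu\|\pi)$ is finite. Letting $T\to\infty$ proves \eqref{eq:KL}.
\end{proof}

\section{Proof of Theorem \ref{thm:L1}}\label{app:L1}

We keep the conventions of Appendix \ref{app:KL}, and $C$ denotes a universal constant that may change between occurrences. Put $g=f-1$ and $g_r=\E_\pi[g\mid x_{B_r}]$, and define
\[
 a_r=\int|g_r|\dd\pi,\qquad\bar a_r=\int|x_{B_r}|\,|g_r|\dd\pi,\qquad n_r=\sum_{j\in B_r}d_j,\qquad\eps(r)=\sum_{j\in B_r}\eps_j .
\]
Then $a_r=\|\mu_{B_r}-\pi_{B_r}\|_1\le2$. Kantorovich duality gives $\W_1(\mu_A,\pi_A)\le\bar a_0$.

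\subsection{Auxiliary lemmas for Theorem \ref{thm:L1}}

The first two lemmas bound $\bar a$ in terms of $a$. They use the function
\[
 G_r(x):=\big(|\nabla_{B_r}V(x)|^2+n_{r+1}\big)^{1/2},
\]
which depends only on $x_{B_{r+1}}$.

\begin{lem}\label{lem:force}
For every $x\in\R^d$ and $r\ge0$ there is an integer $s\ge0$ such that
\[
 |x_{B_r}|\le5\kappa\,\ee^{-s/(40\kappa)}\,G_{r+s}(x).
\]
\end{lem}

\begin{proof}
Apply Theorem \ref{thm:KL} to the set $B_r$ and to the law of $x+\xi$, where $\xi$ is a standard Gaussian vector. The score error at $x+\xi$ is $\nabla V(x+\xi)-\xi$. By \eqref{eq:lip}, its restriction to $B_q$ has norm at most $|\nabla_{B_q}V(x)|+2|\xi_{B_{q+1}}|$. For this Gaussian law we therefore have $\sum_{j\in B_q}I_j\le5G_q(x)^2$.

Let $\theta=\ee^{-1/(20\kappa)}$. The weight in \eqref{eq:KL} at distance $k$ is $\theta^{2k}=(1-\theta^2)\sum_{s\ge k}\theta^{2s}$. Since $\W_2$ dominates the distance between the means,
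\[
 |x_{B_r}|^2\le10\kappa^2(1-\theta^2)\sum_{s\ge0}\theta^{2s}G_{r+s}(x)^2\le20\kappa^2\max_{s\ge0}\theta^sG_{r+s}(x)^2 .
\]
The maximum is attained, because $G_{r+s}(x)$ is constant for large $s$.
\end{proof}

\begin{lem}\label{lem:weight}
For every $r\ge0$,
\[
 \bar a_r\le5\kappa\sum_{s\ge0}\ee^{-s/(40\kappa)}\Big(\eps(r+s)+2\sqrt{n_{r+s+1}}\;a_{r+s+1}\Big).
\]
\end{lem}

\begin{proof}
We first show that, for every $q\ge0$,
\begin{equation}\label{eq:hardy}
 \int|g_{q+1}|\,G_q\dd\pi\le\eps(q)+2\sqrt{n_{q+1}}\;a_{q+1}.
\end{equation}
The mixed derivatives of $V$ between $B_q$ and the complement of $B_{q+1}$ vanish. So the conditional law of the blocks outside $B_{q+1}$, given $x_{B_{q+1}}$, does not depend on $x_{B_q}$. Consequently
\[
 \nabla_{B_q}g_{q+1}=\E_\pi[\nabla_{B_q}f\mid x_{B_{q+1}}],\qquad\int|\nabla_{B_q}g_{q+1}|\dd\pi\le\eps(q).
\]
Consider the vector field $v=\nabla_{B_q}V/G_q$, which satisfies $|v|\le1$. Its Jacobian in $x_{B_q}$ is $G_q^{-1}(I-vv^\top)\nabla^2_{B_qB_q}V$, which has norm at most $1/G_q$. Hence
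\[
 |\operatorname{div}_{B_q}v|\le\frac{n_q}{G_q}\le\sqrt{n_{q+1}},\qquad
 v\cdot\nabla_{B_q}V=G_q-\frac{n_{q+1}}{G_q}\ge G_q-\sqrt{n_{q+1}} .
\]
The function $|g_{q+1}|$ is bounded and is Lipschitz in $x_{B_q}$, and $|\nabla V|\in L^1(\pi)$. We may thus integrate by parts in $x_{B_q}$:
\[
 \int|g_{q+1}|\,v\cdot\nabla_{B_q}V\dd\pi
 =\int\Big(v\cdot\nabla_{B_q}|g_{q+1}|+|g_{q+1}|\operatorname{div}_{B_q}v\Big)\dd\pi
 \le\eps(q)+\sqrt{n_{q+1}}\;a_{q+1}.
\]
This proves \eqref{eq:hardy}.

Now let $\sigma(x)$ be the least $s$ for which the inequality of Lemma \ref{lem:force} holds. The event $\{\sigma=s\}$ depends only on $x_{B_{r+s+1}}$. With $\psi=|x_{B_r}|\operatorname{sign}(g_r)$, it follows that
\[
 \bar a_r=\int\psi g\dd\pi=\sum_{s\ge0}\int\psi\,\ind_{\sigma=s}\;g_{r+s+1}\dd\pi
 \le5\kappa\sum_{s\ge0}\ee^{-s/(40\kappa)}\int G_{r+s}\,|g_{r+s+1}|\dd\pi .
\]
Apply \eqref{eq:hardy} to each term.
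\end{proof}

The next two lemmas bound $a$ in terms of $\bar a$, with a small coefficient. Part (a) below is a standard consequence of the coupling of \cite{ATW}; we include the argument to fix the constants.

\begin{lem}\label{lem:smooth}
Let $\phi$ be a smooth function of $x_{B_r}$ with $|\phi|\le1$, and let $t>0$.
\begin{enumerate}
\item[(a)] We have $|\nabla\sfP_t\phi|\le\sqrt{2/\min(t,1)}$. If $t\ge1$, then for every probability measure $\rho$,
\[
 |\E_\rho\sfP_t\phi-\E_\pi\phi|\le4\ee^{-t/\kappa}\,\W_2(\rho,\pi).
\]
\item[(b)] If $x$ and $y$ agree on $B_{r+q}$, where $q\ge0$, then $|\sfP_t\phi(x)-\sfP_t\phi(y)|\le\ee^{3t-q}|x-y|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X$ start at $x$ and have control $0$.

(a) For $t\le1$, the process $Y_s=X_s-(1-s/t)(x-y)$ starts at $y$ and ends at $X_t$. Its control is $(x-y)/t+\nabla V(Y_s)-\nabla V(X_s)$, of norm at most $2|x-y|/t$. By \eqref{eq:girsanov}, and by data processing when $t>1$,
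\[
 \KL(\delta_x\sfP_t\|\delta_y\sfP_t)\le|x-y|^2/\min(t,1).
\]
Joint convexity of relative entropy gives $\KL(\rho\sfP_1\|\pi)\le\W_2^2(\rho,\pi)$. Hence $\KL(\rho\sfP_t\|\pi)\le\ee^{-2(t-1)/\kappa}\W_2^2(\rho,\pi)$ for $t\ge1$. Both claims follow from Pinsker's inequality $\|\cdot\|_1\le\sqrt{2\KL}$, since $\sqrt2\,\ee<4$.

(b) Here we take the seminorm $|\cdot|_*$ relative to $B_r$ instead of $A$. Define $z$ by $z_0=x-y$, $z_{s,B_r}\equiv0$, and $\dot z_{s,j}=\nabla_jV(X_s-z_s)-\nabla_jV(X_s)$ for $j\notin B_r$. Then $|z_0|_*\le\ee^{-q-1}|x-y|$, and \eqref{eq:lipstar} gives $|z_s|_*\le\ee^{3s-q-1}|x-y|$.

The process $Y=X-z$ starts at $y$ and satisfies $\phi(Y_t)=\phi(X_t)$. Its control is supported on $B_r$, where it equals $\nabla_{B_r}V(Y_s)-\nabla_{B_r}V(X_s)$. The norm of the control is thus at most $\ee^{3s-q}|x-y|$. By \eqref{eq:girsanov},
\[
 \KL(\Law(Y_t)\|\delta_y\sfP_t)\le\tfrac1{24}\,\ee^{6t-2q}|x-y|^2 .
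\]
Pinsker's inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:mix}
Let $r\ge0$ and $R\ge4$ be integers, and put $p=r+R$ and $T=R/4$. Then
\[
 a_r\le C\sum_{s\ge0}\ee^{-s}\Big(T\,\eps(p+s)+\ee^{-T/\kappa}\big(\bar a_{p+s}+\sqrt{\kappa\,n_{p+s}}\;a_p\big)\Big).
\]
\end{lem}

\begin{proof}
It suffices to bound $\int\phi g\dd\pi$, where $\phi$ is a smooth compactly supported function of $x_{B_r}$ with $|\phi|\le1$. Put $F=\sfP_T\phi-\E_\pi\phi$. Since $f$ is constant outside a compact set, $\frac{\mathrm d}{\mathrm dt}\int g\,\sfP_t\phi\dd\pi=-\int\nabla\sfP_t\phi\cdot\nabla f\dd\pi$. Together with $\int g\dd\pi=0$, this gives
\begin{equation}\label{eq:split}
 \int\phi g\dd\pi=\int_0^T\!\!\int\nabla\sfP_t\phi\cdot\nabla f\dd\pi\dd t+\int Fg\dd\pi .
\end{equation}

\emph{The first term.} For $j\in B_p$, Lemma \ref{lem:smooth}(a) gives $\int_0^T\|\nabla_j\sfP_t\phi\|_{L^\infty}\dd t\le3T$. For $j\notin B_{p+s}$ and $t\le T$, part (b) with $q=R+s$ gives $|\nabla_j\sfP_t\phi|\le\ee^{-T-s}$. In particular this gradient vanishes if $r_j=\infty$. The first term of \eqref{eq:split} is therefore at most
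\[
 3T\,\eps(p)+T\sum_{s\ge0}\ee^{-s}\eps(p+s+1).
\]

\emph{The second term.} Let $\Pi_qx$ be $x$ with the blocks outside $B_q$ set to zero. By Lemma \ref{lem:smooth}(b), $F(\Pi_qx)\to F(x)$ as $q\to\infty$. So
\begin{equation}\label{eq:tele}
 F=F\circ\Pi_p+\sum_{s\ge0}F_s,\qquad F_s:=F\circ\Pi_{p+s+1}-F\circ\Pi_{p+s},
\end{equation}
and only finitely many $F_s$ are nonzero. The function $F_s$ depends only on $x_{B_{p+s+1}}$, and the same lemma gives
\begin{equation}\label{eq:shell}
 |F_s(x)|\le\ee^{-T-s}\,|x_{B_{p+s+1}\setminus B_{p+s}}| .
\end{equation}
Hence $|\int F_s\,g\dd\pi|=|\int F_s\,g_{p+s+1}\dd\pi|\le\ee^{-T-s}\,\bar a_{p+s+1}$.

It remains to treat $F\circ\Pi_p$. Fix $x$, let $Y\sim\pi$, and let $\rho$ be the law of the vector that equals $x$ on $B_p$ and $Y$ elsewhere. Since $\E|Y_{B_q}|^2\le\kappa n_q$ for every $q$, we have $\W_2(\rho,\pi)\le|x_{B_p}|+\sqrt{\kappa n_p}$. Integrate \eqref{eq:tele} against $\rho$, and use Lemma \ref{lem:smooth}(a) and \eqref{eq:shell}:
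\[
 |F(\Pi_px)|\le4\ee^{-T/\kappa}\big(|x_{B_p}|+\sqrt{\kappa n_p}\big)+\sum_{s\ge0}\ee^{-T-s}\sqrt{\kappa\,n_{p+s+1}} .
\]
Multiplying by $|g_p|$ and integrating bounds $\int(F\circ\Pi_p)\,g\dd\pi=\int(F\circ\Pi_p)\,g_p\dd\pi$. The lemma follows on adding the estimates, since $\ee^{-T}\le\ee^{-T/\kappa}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:L1}}

\begin{proof}
Let $\ell\ge320\kappa$, and put $Z=\sup_{r\ge0}\ee^{-3r/\ell}a_r$, so that $Z\le2$. By definition,
\[
 \eps(r)\le\cE\,\ee^{r/\ell},\qquad\sqrt{n_r}\le\sqrt N\,\ee^{r/\ell},\qquad a_r\le Z\,\ee^{3r/\ell},\qquad N\ge1 .
\]
Since $4/\ell\le1/(80\kappa)$, summing the geometric series in Lemma \ref{lem:weight} gives
\begin{equation}\label{eq:abar}
 \bar a_r\le C\kappa^2\big(\cE\,\ee^{r/\ell}+\sqrt N\,Z\,\ee^{4r/\ell}\big).
\end{equation}
Inserting this into Lemma \ref{lem:mix}, we find a universal $C'$ such that
\begin{equation}\label{eq:rec}
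 a_r\le C'\big(T+\kappa^2\ee^{-T/\kappa}\big)\ee^{p/\ell}\,\cE+C'\kappa^2\sqrt N\,\ee^{-T/\kappa+4p/\ell}\,Z .
\end{equation}

Let $R_0=\lceil C_1\kappa\log(2\kappa N)\rceil$, where the universal constant $C_1$ is so large that
\[
 R_0\ge4,\qquad\max(C',1)\,\kappa^2\sqrt N\,\ee^{-R_0/(8\kappa)}\le\tfrac12 .
\]
Choose $R=r+R_0$, so that $p=2r+R_0$ and $T=(r+R_0)/4$. Multiply \eqref{eq:rec} by $\ee^{-3r/\ell}$. The exponent in the second term becomes
\[
 -\frac{r+R_0}{4\kappa}+\frac{5r+4R_0}{\ell}\le-\frac{R_0}{8\kappa},
\]
so that term is at most $Z/2$. In the first term, $\kappa^2\ee^{-T/\kappa}\le1\le T\le\ell\,\ee^{(r+R_0)/\ell}$, so it is at most $2C'\ell\,\ee^{2R_0/\ell}\cE$. Take the supremum over $r$. Because $Z$ is finite, we conclude that
\[
 Z\le4C'\ell\,\ee^{2R_0/\ell}\,\cE\le C\ell\,(2\kappa N)^{2C_1\kappa/\ell}\,\cE .
\]
Finally, $\|\mu_A-\pi_A\|_1=a_0\le Z$, and \eqref{eq:abar} gives $\W_1(\mu_A,\pi_A)\le\bar a_0\le C\kappa^2(\cE+\sqrt NZ)$. For $C_0$ large enough, these are the bounds \eqref{eq:L1} with $M=1$.
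\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We use the following result of Chewi and Stromme \cite[Theorem 1]{CS}. Suppose that $U\in C^2(\R^d)$ has a unique global minimizer, that $\ee^{-U/t}$ is integrable for $t>0$, that $\Delta U\le L(1+|\nabla U|^2)$ for some $L$, and that $U-\min U\le\frac P2|\nabla U|^2$. Let $\alpha_t$ be the best constant in \eqref{eq:LSI} for the density proportional to $\ee^{-U/t}$. Then $\liminf_{t\to0}t\alpha_t\ge1/P$.

\subsection{Auxiliary construction on trees}

Consider a finite tree with root $o$, in which each vertex has at most two children. Let $|j|$ be the depth of $j$, and let $L_j$ be the number of leaves in the subtree rooted at $j$. Assume that siblings have the same value of $L_j$. Let $\sfG$ be the tree with an edge added between each pair of siblings. Let $\gamma_r>0$ be numbers, indexed by the depths, such that
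\begin{equation}\label{eq:gamma}
 \gamma_r\le2\gamma_{r+1},\qquad\gamma_0+\dots+\gamma_r\le\Lambda\gamma_r .
\end{equation}
Put $s_j=(L_j\gamma_{|j|})^{1/2}$. Then $s_j\le2s_k$ whenever $k$ is a child of $j$.

\begin{lem}\label{lem:tree}
There are universal constants $M_0\ge1$ and $c_0>0$ with the following property. For all small $t>0$ there are a density $\pi^t$ satisfying Assumption \ref{asm} on $\sfG$ with $M=M_0$ and $\alpha=c_0/\Lambda$, and a Gaussian $\mu^t$, such that as $t\to0$,
\begin{gather*}
 tI_j\to s_j^2\,\ind_{j\text{ is a leaf}},\qquad\sqrt t\,\eps_j\to s_j\,\ind_{j\text{ is a leaf}},\\
 \liminf t\,\KL(\mu^t_o\|\pi^t_o)\ge s_o^2/4,\qquad\liminf\sqrt t\;\W_1(\mu^t_o,\pi^t_o)\ge s_o .
\end{gather*}
\end{lem}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[\frac34,\infty)$ and $|\chi'|\le8$. Fix $\psi\in C_c^\infty((\frac12,\frac32))$ with $\psi'(1)=1$ and $|\psi|\le\frac1{128}$. Define
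\[
 U(x)=\frac12|x|^2-\sum_{j\text{ not a leaf}}s_j^2\,\psi(x_j/s_j)\prod_{k\text{ child of }j}\chi(x_k/s_k).
\]
This potential has dependency graph $\sfG$. Each summand involves at most three variables and has universally bounded second derivatives, because $s_j\le2s_k$. Each variable occurs in at most two summands. Hence $\|\nabla^2U\|\le M_0$ for a universal $M_0\ge1$.

Given $x$, call $j$ \emph{active} if $x_j>s_j/2$. The $j$th summand vanishes unless $j$ is active, and then its absolute value is at most $x_j^2/32$. Thus
\begin{equation}\label{eq:quad}
 \tfrac14|x|^2\le U(x)\le|x|^2 .
\end{equation}
If $j$ is inactive, then $\partial_jU=x_j$. In general, the summand of the parent of $j$ contributes at most $4s_j\cdot\frac8{128}=s_j/4$ in absolute value to $\partial_jU$. The summand of $j$ itself contributes at most $\|\psi'\|_{L^\infty}s_j$. Therefore
\begin{equation}\label{eq:active}
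 |\nabla U(x)-x|^2\le C\sum_{j\text{ active}}s_j^2 .
\end{equation}

Call an active vertex \emph{exposed} if it is a leaf or has an inactive child. If $k$ is exposed, its own summand does not contribute to $\partial_kU$, so $\partial_kU\ge s_k/2-s_k/4=s_k/4$. By induction from the leaves, every active $j$ satisfies $L_j\le\sum_kL_k$, where $k$ runs over the exposed vertices in the subtree rooted at $j$. Using \eqref{eq:gamma}, we get
\[
 \sum_{j\text{ active}}s_j^2\le\sum_{k\text{ exposed}}L_k\,(\gamma_0+\dots+\gamma_{|k|})\le\Lambda\sum_{k\text{ exposed}}s_k^2\le16\Lambda\,|\nabla U(x)|^2 .
\]
With \eqref{eq:quad}, \eqref{eq:active} and $\Lambda\ge1$, this shows that $U\le C\Lambda|\nabla U|^2$. Moreover, $0$ is the unique minimizer of $U$.

Let $\pi^t\propto\ee^{-V_t}$, where $V_t(x)=U(\sqrt t\,x)/t$. Then $\|\nabla^2V_t\|\le M_0$, and by scaling the log-Sobolev constant of $\pi^t$ is $t\alpha_t$. By the result of \cite{CS}, it is at least $c_0/\Lambda$ for small $t$, with a universal $c_0\le1$.

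Let $s=(s_j)_j$, and let $\mu^t$ be the law of $s/\sqrt t+\xi$, where $\xi$ is a standard Gaussian vector. Since $\psi'(1)=\chi(1)=1$ and $\chi'(1)=0$, we have $\partial_jU(s)=s_j$ at the leaves and $\partial_jU(s)=0$ elsewhere. The score error at $s/\sqrt t+\xi$ differs from $\nabla U(s)/\sqrt t$ by at most $(M_0+1)|\xi|$. This gives the limits of $I_j$ and $\eps_j$.

Finally, $V_t$ also satisfies \eqref{eq:quad}, so $\pi^t_o(y)\le C_K\ee^{-y^2/4}$ with $C_K$ independent of $t$. It follows that $\KL(\mu_o^t\|\pi_o^t)\ge s_o^2/(4t)-O(1)$. Comparing the means gives $\W_1(\mu_o^t,\pi_o^t)\ge s_o/\sqrt t-O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Both statements are invariant under dilations, so let $M=M_0$. Lemma \ref{lem:tree} then yields Assumption \ref{asm} with the prescribed $\alpha$ whenever $\Lambda\le c_0\kappa/M_0$. Take $\kappa_0=4M_0/c_0$.

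(a) Root the path at $0$. Put $k=c_0\kappa/(2M_0)\ge1$ and $\gamma_r=\ee^{2r/k}$. Since $(1-\ee^{-2/k})^{-1}\le2k$, condition \eqref{eq:gamma} holds with $\Lambda=2k$. Here $s_0=1$, and the only leaf has $s_R=\ee^{R/k}$. Apply the assumed inequality to $\mu^t$ and $\pi^t$, and let $t\to0$. The first inequality gives $w_R\ge\frac14\ee^{-2R/k}$, and the second gives $w_R\ge\ee^{-R/k}$.

(b) Let $R=\lfloor c_0\kappa/(4M_0)\rfloor\ge1$. We take a tree whose leaves all have depth $R$, and call $R-|j|$ the height of $j$. A vertex of height $h\ge1$ has two children if
\[
 h\in\{\nu2^k+a:\ k\ge0,\ 0\le a<\nu\},
\]
and one child otherwise. Each interval $[\nu2^k,\nu2^{k+1})$ contains exactly $\nu$ such heights. So the number $L(h)$ of leaves below a vertex of height $h$ is comparable to $(1+h)^\nu$, with constants depending only on $\nu$.

We check the growth condition. Consider the ball of radius $q\ge1$ in $\sfG$ around a vertex of height $h$. It lies in the subtree rooted at the ancestor of height $\min(h+q,R)$, and all its vertices have height at least $h-q$. Its size is therefore at most
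\[
 C_\nu\sum_{h'=(h-q)_+}^{h+q}\Big(\frac{1+h+q}{1+h'}\Big)^\nu .
\]
If $h\ge2q$, the sum is at most $3^\nu(2q+1)$. If $h<2q$, it is at most $(3q)^\nu\sum_{n\ge1}n^{-\nu}$, and the series converges because $\nu\ge2$. Hence $\sfG$ is $(S_\nu,\nu)$-local.

Put $\gamma_r=\max(1,R2^{-r})$ for $0\le r\le R$. Then $\gamma_r\ge1$ and $\sum_r\gamma_r\le4R$, so \eqref{eq:gamma} holds with $\Lambda=4R$. The leaves have $s_j=1$, and $s_o^2=R\,L(R)\ge c_\nu R^{\nu+1}$. By Lemma \ref{lem:tree}, for small $t$,
\[
 \KL(\mu_o^t\|\pi_o^t)\ge\tfrac18c_\nu R^{\nu+1}\max_jI_j>0 .
\]
This proves (b), since $R$ is comparable to $\kappa$ and $1/\alpha=\kappa/M_0$.
\end{proof}

\section{Proofs of the propositions}\label{app:props}

\subsection{Proof of Proposition \ref{prop:notlocal}}

\begin{proof}
With $\chi$ as in the proof of Lemma \ref{lem:tree}, let
\[
 V_0(x)=\tfrac12x_2^2+\tfrac12x_1^2\,\chi(x_1^2/|x|^2).
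\]
Away from the origin, this function is smooth, positive and homogeneous of degree $2$. It equals $x_2^2/2$ on the cone $|x_1|\le|x_2|$. Let $V$ be smooth and equal to $V_0$ outside the unit disc, and let $\pi\propto\ee^{-V}$. The Hessian of $V$ is bounded.

The map $\Phi(x)=\sqrt{2V_0(x)}\,x/|x|$ is bi-Lipschitz. So the image of the standard Gaussian under $\Phi^{-1}$ satisfies a log-Sobolev inequality. Its density is proportional to $\ee^{-V_0}\det\nabla\Phi$, whose ratio to $\pi$ is bounded above and below. By the Holley--Stroock lemma \cite{BGL}, $\pi$ satisfies Assumption \ref{asm}.

(b) Given $x_2=R\ge1$, the conditional density of $x_1$ attains its maximum on all of $[-R,R]$. It is thus bounded by $1/(2R)$, so its variance is at least $R^2/3$.

(a) Suppose that $u$ is a Lipschitz weak solution, and let $u_R(x)=(u(Rx)-u(0))/R$. On $\{|x|>1/R\}$ we have, in the sense of distributions,
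\[
 R^{-2}\Delta u_R-\nabla V_0\cdot\nabla u_R=x_1-R^{-1}\E_\pi x_1 .
\]
The functions $u_R$ are uniformly Lipschitz. Along a sequence $R\to\infty$ they converge locally uniformly to a Lipschitz function $w$ with $w(0)=0$ and $-\nabla V_0\cdot\nabla w=x_1$ almost everywhere.

Let $x(t)$ solve $\dot x=-\nabla V_0(x)$. By Euler's identity $\frac{\mathrm d}{\mathrm dt}|x|^2=-4V_0(x)$, and $V_0$ is comparable to $|x|^2$. So the flow consists of diffeomorphisms of $\R^2\setminus\{0\}$, and $x(t)\to0$ exponentially. The identity $w(x(t))-w(x(0))=\int_0^tx_1(s)\dd s$ holds for almost every starting point, and by continuity for all of them. Therefore
\[
 w(x(0))=-\int_0^\infty x_1(t)\dd t .
\]
The axis $x_1=0$ is invariant, so $w(0,1)=0$. The trajectory from $(h,1)$, with $0<h<1$, has $x_1(t)>0$ for all $t$, and it equals $(h,\ee^{-t})$ for $t\le\log(1/h)$. Hence $w(0,1)-w(h,1)\ge h\log(1/h)$. As $h\to0$, this contradicts the Lipschitz continuity of $w$.
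\end{proof}

\subsection{Proof of Proposition \ref{prop:convex}}

\begin{proof}
Since $\pi$ factorizes over connected components, we may assume that $\sfG$ is connected. Let $X_t^x$ be the Langevin diffusion of $\pi$ started at $x$, and let $J_t=\nabla_xX_t^x$. Then $\dot J_t=-H_tJ_t$ and $J_0=I$, where $H_t=\nabla^2V(X_t^x)$. By \cite[Lemma 1]{CLT},
\[
 |\nabla_ju(x)|\le\int_0^\infty\E\|J_t(i,j)\|\dd t .
\]
Put $r_k=\dist(i,k)$ and $\theta=\kappa^{-1/2}\le1$. Let $Q$ and $\Sigma$ be the block-diagonal matrices with blocks $\ee^{-\theta r_k}I$ and $(-1)^{r_k}I$. The block $H_t(k,l)$ vanishes unless $|r_k-r_l|\le1$. So the symmetric part of $QH_tQ^{-1}$ is
\[
 H_t+\frac{\cosh\theta-1}2\,(H_t-\Sigma H_t\Sigma)\succeq\Big(m-\frac{\theta^2M}2\Big)I=\frac m2I .
\]
Here we used $\cosh\theta-1\le\theta^2$ and $\|H_t-\Sigma H_t\Sigma\|\le M$. It follows that $\|QJ_tQ^{-1}\|\le\ee^{-mt/2}$. Taking the $(i,j)$ block gives $\|J_t(i,j)\|\le\ee^{-\theta r_j-mt/2}$. Integrating in $t$ proves the gradient bound. Summing over $j$ with \eqref{eq:count} gives the value of $\delta$.
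\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} J.~M. Altschuler and S.~Chewi, \emph{Shifted composition I: Harnack and reverse transport inequalities}, IEEE Trans. Inform. Theory, 71 (2025).

\bibitem{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y. Wang, \emph{Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below}, Bull. Sci. Math., 130 (2006).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).

\bibitem{CCNW} Y.~Chen, X.~Cheng, J.~Niles-Weed and J.~Weare, \emph{Convergence of unadjusted Langevin in high dimensions: delocalization of bias}, arXiv:2408.13115.

\bibitem{CCNW2} Y.~Chen, X.~Cheng, J.~Niles-Weed and J.~Weare, \emph{Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin}, arXiv:2607.15208.

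\bibitem{CS} S.~Chewi and A.~J. Stromme, \emph{The ballistic limit of the log-Sobolev constant equals the Polyak--\L ojasiewicz constant}, arXiv:2411.11415.

\bibitem{CT} J.-M. Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., 34 (1973).

\bibitem{CLT} T.~Cui, S.~Liu and X.~T. Tong, \emph{Stein's method for marginals on large graphical models}, arXiv:2410.11771.

\bibitem{DMS} S.~Demko, W.~F. Moss and P.~W. Smith, \emph{Decay rates for inverses of band matrices}, Math. Comp., 43 (1984).

\bibitem{LZ} D.~Lacker and F.~Zhou, \emph{A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo}, arXiv:2509.08619.

\bibitem{Led} M.~Ledoux, \emph{A simple analytic proof of an inequality by P.~Buser}, Proc. Amer. Math. Soc., 121 (1994).

\bibitem{OR} F.~Otto and M.~G. Reznikoff, \emph{A new criterion for the logarithmic Sobolev inequality and two applications}, J. Funct. Anal., 243 (2007).

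\bibitem{OV} F.~Otto and C.~Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal., 173 (2000).

\bibitem{SZ} D.~W. Stroock and B.~Zegarlinski, \emph{The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition}, Comm. Math. Phys., 144 (1992).

\bibitem{VW} S.~Vempala and A.~Wibisono, \emph{Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices}, Adv. Neural Inf. Process. Syst., 32 (2019).

\bibitem{YFL} P.~Yue, C.~Fang and Z.~Lin, \emph{On the lower bound of minimizing Polyak--\L ojasiewicz functions}, arXiv:2212.13551.

\bibitem{Zeg} B.~Zegarlinski, \emph{The strong decay to equilibrium for the stochastic dynamics of unbounded spin systems on a lattice}, Comm. Math. Phys., 175 (1996).

\bibitem{Zitt} P.-A. Zitt, \emph{Functional inequalities and uniqueness of the Gibbs measure: from log-Sobolev to Poincar\'e}, arXiv:math/0702403.

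\end{thebibliography}

\end{document}
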